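# The Intermediate Space in Convex Composite Representations of Semiregular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous convex function of a differentiable, locally Lipschitzian map is semiregular in the sense of Birge and Qi. We ask what the intermediate space must be if a given semiregular function is to be written in this way. For each $r$ there is a function on the line for which the least dimension is exactly $r$, and the least order of a differentiable symmetric matrix having it as maximum eigenvalue is exactly $2^r$. A single function on the line can be written through a Banach space if and only if the space is not superreflexive. A separable Banach space serves for all Lipschitzian semiregular functions on the line if and only if its dual is nonseparable. In the plane, no separable space with the Radon-Nikodým property serves. Thus $\ell_1$ suffices for one variable but not for two. A lower bound for stochastic programs is also given.

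## Section 1. Introduction

Birge and Qi [1][2] introduced semiregularity as a condition, weaker than Clarke regularity, for equality in the calculus of the Michel-Penot subdifferential. Its benefit is that the data need only be differentiable. A convex function of finitely many differentiable, locally Lipschitzian functions is semiregular. So is the maximum eigenvalue of a symmetric matrix with such entries, and so are suitable integrals of these functions (Theorems 3.3, 3.11 and 5.2 of [1]). We study how much of the semiregular class these constructions reach, and what must replace their finite dimensional intermediate space in order to reach the rest.

Say that $f:\mathbb R^n\to\mathbb R$ *factors through* a real Banach space $Z$ if $f=g\circ p$, where $p:\mathbb R^n\to Z$ is locally Lipschitzian and everywhere G-differentiable, and $g:Z\to\mathbb R$ is continuous and convex. We prove the following.

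- 1.1. There are 1-Lipschitzian semiregular functions $f_1,f_2,\dots$ on $\mathbb R$ such that $f_r$ factors through $\mathbb R^m$ if and only if $m\ge r$. The function $f_r$ is the maximum eigenvalue of a differentiable symmetric $N\times N$ matrix function if and only if $N\ge 2^r$.

- 1.2. There is a 1-Lipschitzian semiregular function $f_\omega$ on $\mathbb R$ which factors through $Z$ if and only if $Z$ is not superreflexive.

- 1.3. For separable $Z$, all Lipschitzian semiregular functions on $\mathbb R$ factor through $Z$ if and only if $Z^*$ is nonseparable.

- 1.4. If $Z$ is separable and has the Radon-Nikodým property, then some Lipschitzian semiregular function on $\mathbb R^2$ does not factor through $Z$.

Semiregular functions are the locally Lipschitzian members of Pshenichnyi's quasidifferentiable class [12], also called tangentially convex. The closest published representation theorems that we know concern smaller classes. Spingarn [14] characterized the functions which are locally maxima of compact $C^1$ families. Rockafellar [13] showed that lower-$C^2$ functions are locally convex up to a quadratic, so that locally they factor through $\mathbb R^{n+1}$. Duda and Zajíček [5] represented semiconvex functions on superreflexive spaces as suprema of smooth functions. For functions of one variable in these classes, corners of a fixed size cannot accumulate. Semiregularity allows them to accumulate to any countable order, and this brings in the geometry of $Z$.

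Our use of countable ordinals to exclude a universal space follows Szlenk [16], with the dentability indices studied by Lancien [8]. The positive parts of 1.2 and 1.3 rest on theorems of James [7] and Stegall [15]. James's theorem was used in a similar way in Bourgain's characterization of superreflexivity by trees [3].

Section 2 collects basic facts. We prove 1.1 in Section 3, together with an exact bound for Hilbert spaces. Section 4 contains the characterizations 1.2 and 1.3, and Section 5 proves 1.4. In Section 6 we show that, under the integrable Lipschitz condition of [1], expectations of finite dimensional convex composite functions cannot even approximate $f_\omega$ in the Lipschitz seminorm.

## Section 2. Semiregularity and Convex Composition

The Michel-Penot directional derivative of a locally Lipschitzian function $f$ is
$$f^\diamond(x;h):=\sup_k\ \limsup_{t\downarrow0}\,[f(x+th+tk)-f(x+tk)]/t .$$
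We call $f$ *semiregular* if $f'(x;h)$ exists and equals $f^\diamond(x;h)$ for all $x$ and $h$. We use the following facts.

2.1. When directional derivatives exist, $f^\diamond(x;h)=\sup_k[f'(x;h+k)-f'(x;k)]$. Hence $f$ is semiregular exactly when every $f'(x;\cdot)$ exists and is convex. In particular, locally finite sums of semiregular functions are semiregular.

2.2. Let $f=g\circ p$ be a factorization, and write $G(x):=\partial g(p(x))$. Since its domain is finite dimensional, $p$ is F-differentiable. The operator $G$ has nonempty, convex, weak\*-compact values. It is weak\*-upper semicontinuous and bounded on compact sets [11]. Moreover,
$$f'(x;h)=\max\{\langle u,p'(x)h\rangle:u\in G(x)\}.$$
Thus $f$ is semiregular.

2.3. Let $n=1$, $x_j\to x$ and $u_j\in G(x_j)$. Every weak\* cluster point $u$ of $(u_j)$ lies in $G(x)$, and
$$\langle u,p'(x)\rangle=f'(x;1)\ \text{ if all } x_j>x,\qquad \langle u,p'(x)\rangle=-f'(x;-1)\ \text{ if all } x_j<x .$$
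To see this, divide $f(x_j)-f(x)\le\langle u_j,p(x_j)-p(x)\rangle$ by $|x_j-x|$ and compare the limit with 2.2.

2.4. Let $f$ and $p$ be continuous. Suppose that for each $x$ in a dense set there is $u_x\in Z^*$ with $\|u_x\|\le M$ and
$$f(y)-f(x)\ge\langle u_x,p(y)-p(x)\rangle\quad\text{for all }y .$$
Then $g(z):=\sup_x[f(x)+\langle u_x,z-p(x)\rangle]$ is convex and $M$-Lipschitzian, and $f=g\circ p$. Note also that the sum of functions factoring through $Z_1$ and $Z_2$ factors through $Z_1\oplus Z_2$.

2.5. Let $K$ be a closed ball of $Z$ and let $\epsilon>0$. A *slice* of a set is a nonempty intersection of the set with an open half-space. Put $K_0=K$, obtain $K_{\gamma+1}$ by removing from $K_\gamma$ all its slices of diameter less than $\epsilon$, and take intersections at limit ordinals. These sets are closed and convex. For a ball of $Z^*$ we use weak\*-open half-spaces, and the sets are weak\*-compact and convex.

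- (a) If $K\subset Z$, and $Z$ is separable with the Radon-Nikodým property, then $K_\gamma=\emptyset$ for some countable $\gamma$.
- (b) If $K\subset Z^*$ and $Z^*$ is separable, then $K_\gamma=\emptyset$ for some countable $\gamma$.
- (c) If $K\subset Z^*$ and $Z$ is superreflexive, then $K_\gamma=\emptyset$ for some finite $\gamma$.

In (a) and (b), every nonempty $K_\gamma$ has arbitrarily small slices [4][9], and a strictly decreasing transfinite sequence of closed sets in a separable metric space is countable. In (c), $Z$ has an equivalent norm whose dual norm is uniformly convex [6], so each step lowers the radius by a fixed amount; see [8].

## Section 3. Exact Lower Bounds

For integers $j\ne0$ put
$$c_j=(\operatorname{sign}j)\,2^{-|j|},\qquad s_j=4^{-|j|-1},\qquad I_j=[c_j-s_j,\,c_j+s_j].$$
Fix an odd, differentiable, 1-Lipschitzian function $q$ which is nonnegative on $[0,1]$, vanishes outside $(-1,1)$, is constant on each $I_j$, and has $q'(0)=1$.

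Such a function exists. On $(0,1/2]$ take $q'$ continuous with values in $[0,1]$, equal to $0$ on the $I_j$ and to $1$ outside the concentric intervals of twice the length. The union of the latter intervals has density zero at $0$. Since $q(9/16)<7/16$, there is room to return smoothly to zero on $[9/16,1]$.

For each countable ordinal $\alpha>0$ choose ordinals $\alpha_1\le\alpha_2\le\cdots$ with $\sup_j(\alpha_j+1)=\alpha$. Take $\alpha_j=\beta$ if $\alpha=\beta+1$, and $\alpha_j=j$ if $\alpha=\omega$. Define $f_0=0$ and
$$f_\alpha(x)=|q(x)|+\sum_{j\ne0}s_j\,f_{\alpha_{|j|}}\big((x-c_j)/s_j\big).\tag{1}$$

Given a function $f$ on $\mathbb R$, say that every point has *order* $0$. For $\alpha>0$, say that $x$ has *order* $\alpha$ if $f'(x;1)=f'(x;-1)=1$ and, for each $\beta<\alpha$, the point $x$ is a limit from each side of points of order $\beta$. A point of order $\alpha$ also has every smaller order.

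**Proposition 3.1.** *The function $f_\alpha$ is nonnegative, 1-Lipschitzian and semiregular, and vanishes outside $(-1,1)$. The point $0$ has order $\alpha$ for $f_\alpha$.*

*Proof:* Use induction on $\alpha$. The $j$th term of the series is supported in $I_j$, where $q$ is constant. This gives the Lipschitz bound. The series is locally finite away from $0$ and is $O(x^2)$ at $0$. Hence $f_\alpha$ is semiregular and $f_\alpha'(0;\pm1)=1$. Finally, $c_j$ has order $\alpha_{|j|}$. ■

**Theorem 3.2 (Dimension, Matrix Order and Lipschitz Constants).** *Let $r$ be a positive integer.*

- *(i) The function $f_r$ factors through $\mathbb R^m$ if and only if $m\ge r$.*
- *(ii) It is the maximum eigenvalue of a differentiable symmetric $N\times N$ matrix function if and only if $N\ge2^r$.*
- *(iii) The minimum of $\operatorname{Lip}(g)\operatorname{Lip}(p)$ over its factorizations through Hilbert spaces is $\sqrt r$.*

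*Proof:* Starting with the zero map into $\mathbb R^0$, define $P_r:\mathbb R\to\mathbb R^r$ by
$$P_r(x)=\Big(q(x),\ \sum_{j\neq0}s_jP_{r-1}\big((x-c_j)/s_j\big)\Big).$$
By induction, $P_r$ is differentiable and $f_r=\|P_r\|_1$. At each point at most one component of $P_r'$ is nonzero, so $P_r$ is 1-Lipschitzian for the Euclidean norm. This attains the bounds in (i) and (iii). For (ii), use the diagonal matrix with entries $\langle\sigma,P_r(x)\rangle$, $\sigma\in\{-1,1\}^r$, repeating entries if $N>2^r$.

We prove each lower bound by induction on the order $k$ of a point $x\in(-1,1)$. The case $k=0$ is trivial each time.

(i) Let $\|p'\|\le L$ on $(-1,1)$. We claim that there are $a_1,\dots,a_k\in G(x)-G(x)$ and $b_1,\dots,b_k\in\mathbb R^m$ with
$$\|b_i\|\le L,\qquad\langle a_i,b_i\rangle=2,\qquad\langle a_i,b_l\rangle=0\quad(i<l).$$
Take points $x_j\downarrow x$ of order $k-1$. Along a subsequence, their vectors $b_i$ and the subgradients defining their vectors $a_i$ converge. By 2.3, each limit $a_i$ is the difference of two elements of $G(x)$ taking the value $1$ at $p'(x)$. Put $b_k=p'(x)$, and use 2.2 to choose $a_k$. This proves the claim. The matrix $(\langle a_i,b_l\rangle)$ is nonsingular, so $m\ge k$.

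(ii) Let $A$ be the matrix function. We claim that the maximum eigenvalue of $A(x)$ has multiplicity at least $2^k$. Take points $x_j\downarrow x$ of order $k-1$. Along a subsequence, orthonormal systems of $2^{k-1}$ top eigenvectors of $A(x_j)$ converge. Their limits span a subspace $E^+$ of the top eigenspace of $A(x)$.

Each unit vector $v\in E^+$ is a limit of unit top eigenvectors $v_j$ of $A(x_j)$, and
$$f_r(x_j)-f_r(x)\le\langle(A(x_j)-A(x))v_j,v_j\rangle .$$
Hence $\langle A'(x)v,v\rangle\ge1$. From the left we obtain a subspace $E^-$ of the same dimension whose unit vectors satisfy $\langle A'(x)v,v\rangle\le-1$. Thus $E^+\cap E^-=\{0\}$, and the claim follows.

(iii) Let $L=\operatorname{Lip}(p)$ and $M=\operatorname{Lip}(g)$ be finite. We claim that some $u\in G(x)$ has $\|u\|^2\le M^2-k/L^2$. By induction and 2.3, there are $u^\pm\in G(x)$ with $\|u^\pm\|^2\le M^2-(k-1)/L^2$ and $\langle u^\pm,p'(x)\rangle=\pm1$. Then $\|u^+-u^-\|\ge2/L$, and the parallelogram law proves the claim for their midpoint. Taking $x=0$ and $k=r$ gives $LM\ge\sqrt r$. ■

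## Section 4. Characterization of the Intermediate Spaces

The midpoint argument extends to all spaces and all orders.

**Lemma 4.1.** *Let $f_\alpha=g\circ p$ be a factorization through $Z$. Suppose that on $(-1,1)$ we have $\|p'\|\le L$ and $G(x)\subset K$, where $K$ is a closed ball of $Z^*$. Form the sets of 2.5 with $\epsilon=1/L$. Then $K_\alpha\neq\emptyset$.*

*Proof:* We show that $G(x)$ meets $K_\gamma$ whenever $x\in(-1,1)$ has order $\gamma$. This is clear for $\gamma=0$, and limit ordinals are handled by compactness.

If $x$ has order $\gamma+1$, then 2.3 gives $u^\pm\in G(x)\cap K_\gamma$ with $\langle u^\pm,p'(x)\rangle=\pm1$. A slice of $K_\gamma$ containing their midpoint contains one of them, so its diameter is at least $1/L$. The midpoint therefore lies in $G(x)\cap K_{\gamma+1}$. ■

**Theorem 4.2 (Superreflexivity).** *The function $f_\omega$ factors through a Banach space $Z$ if and only if $Z$ is not superreflexive.*

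*Proof:* Necessity follows from Lemma 4.1 and 2.5(c).

Conversely, write $Z=Z_0\oplus\mathbb R^3$, where $Z_0$ is not superreflexive. James's theorem [7] gives, for every $N$, vectors $z_1,\dots,z_N$ and functionals $u_1,\dots,u_N$ in the unit balls of $Z_0$ and $Z_0^*$ such that $\langle u_i,z_k\rangle$ is $1/2$ for $i\le k$ and $0$ for $i>k$. Take $N=2^r$ and $v_k=4z_k-2z_N$. Then $\|v_k\|\le6$, and $\langle u_i,v_k\rangle$ is $1$ for $i\le k$ and $-1$ for $i>k$.

For each dyadic block $S\subset\{1,\dots,N\}$ we define a map $p_S$. Put $p_S=0$ if $S$ is a singleton. Otherwise let $S^+$ be the first half of $S$, let $S^-$ be the second half, and put
$$p_S(x)=q(x)\,v_{\max S^+}+\sum_{j\ne0}s_j\,p_{S^{\operatorname{sign}j}}\big((x-c_j)/s_j\big).$$
As with $P_r$, this map is differentiable, 6-Lipschitzian and zero outside $(-1,1)$. If $|S|=2^l$, induction and (1) give $\langle u_i,p_S(x)\rangle\le f_l(x)$ for all $i\le N$. Equality holds for some $i\in S$, chosen in $S^+$ if $x\ge0$ and in $S^-$ otherwise. Denote the map for the full block by $p^r$.

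Now put $F=f_\omega-|q|\ge0$ and $p(x)=\sum_js_jp^{|j|}((x-c_j)/s_j)$. The map $p$ is differentiable and Lipschitzian. For $x\in I_j$ we have found $u$ with $\|u\|\le1$ and $\langle u,p\rangle\le F$ on $I_j$, with equality at $x$. If $y\in I_k$ and $k\ne j$, then $|y-x|\ge2^{-|k|}/4$, so $\|p(y)\|\le6s_k\le24(y-x)^2$. Outside these intervals $p=0$. Therefore
$$\langle u,p(y)\rangle-24(y-x)^2\le F(y)\quad\text{for all }y,$$
with equality at $y=x$.

The left side is an affine function of $(p(y),y,y^2)$ whose linear part is bounded independently of $x$. If $x$ lies in no $I_j$, the zero function is such a minorant. By 2.4, $F$ factors through $Z_0\oplus\mathbb R^2$. Since $|q|$ factors through $\mathbb R$, the result follows. ■

To treat arbitrary semiregular functions we need two more lemmas. The first draws exact equalities from Stegall's theorem. For a sequence of signs $\sigma=(\sigma_1,\sigma_2,\dots)$, let $\sigma|d$ denote its first $d$ terms.

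**Lemma 4.3.** *Let $Z$ be separable with nonseparable dual. There are vectors $z_s\in Z$, indexed by finite sign sequences, with $\|z_s\|\le4$ and the following property. For every infinite sign sequence $\sigma$ there is $u\in Z^*$ with $\|u\|\le2$ and*
$$\langle u,z_{\sigma|d}\rangle=\sigma_{d+1}\qquad(d\ge0).$$

*Proof:* Theorem 1 of [15] provides nonempty weak\*-compact subsets $\Delta_s$ of the dual unit ball, with $\Delta_s$ the disjoint union of $\Delta_{s+}$ and $\Delta_{s-}$, and vectors $y_s$ with $\|y_s\|\le2$, such that
$$\sum_s\ \sup_{v\in\Delta_\emptyset}|\langle v,y_s\rangle-1_{\Delta_s}(v)|\le1/4 .\tag{2}$$
Put $z_s=y_{s+}-y_{s-}$. Given $\sigma$, let $w_d=\sigma_{d+1}z_{\sigma|d}$. Choose $v\in\bigcap_d\Delta_{\sigma|d}$ and $v_e\in\Delta_{\sigma|e}\setminus\Delta_{\sigma|(e+1)}$ for $e\ge0$.

Up to the errors in (2), $\langle v_{e+1}-v_e,w_d\rangle$ is $2$ for $d=e$, is $-1$ for $d=e+1$, and is $0$ otherwise. Thus
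$$(Ta)_d=\sum_ea_e\langle v_{e+1}-v_e,w_d\rangle$$
defines an operator on $\ell_1$ with $\|T-2I\|\le3/2$. It is invertible, and $\|T^{-1}\|\le2$. The sequence $(1-\langle v,w_d\rangle)_d$ has norm at most $1/4$, so it equals $Ta$ with $\|a\|_1\le1/2$. Take $u=v+\sum_ea_e(v_{e+1}-v_e)$. ■

Let $f$ be 1-Lipschitzian and semiregular on $\mathbb R$, and put
$$\kappa(x)=[f'(x;1)+f'(x;-1)]/2\in[0,1].$$
A point with $\kappa(x)>0$ is a strict local minimizer of $f$ minus a linear function with rational slope. Hence these *corners* form a finite or infinite sequence of distinct points $x_1,x_2,\dots$. Put $\kappa_j=\kappa(x_j)$, and let $D_j$ be the component of $\mathbb R\setminus\{x_1,\dots,x_{j-1}\}$ containing $x_j$.

The next lemma prescribes a derivative on the corners. For scalar results of this kind, see Petruska and Laczkovich [10].

**Lemma 4.4.** *There is a differentiable, 2-Lipschitzian map $B=(b_j):\mathbb R\to\ell_1$ such that*

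- *(i) $b_j(y)$ has the sign of $y-x_j$, and $b_j'=0$ outside $D_j$;*
- *(ii) $\sum_{j>i}|b_j(y)-b_j(x_i)|\le|b_i(y)|/5$ for all $i$ and $y$;*
- *(iii) $f-\|B\|_1$ is differentiable everywhere.*

*Proof:* Say that $j$ is of class $k\ge0$ if $2^{-k-1}<\kappa_j\le2^{-k}$. The function $\kappa$ is a pointwise limit of continuous functions. Hence the set $S_k=\{\kappa\ge2^{-k-1}\}$ is the intersection of a decreasing sequence of open sets $U_{k,j}$.

Choose numbers $t_j>0$ inductively so small that, with $k$ the class of $j$,
$$V_j:=(x_j-2^{j+2}t_j,\ x_j+2^{j+2}t_j)\subset D_j\cap U_{k,j}$$
and
$$t_j\le2^{-j}\kappa_i\min\{t_i,|x_j-x_i|\}/80\qquad(i<j).\tag{3}$$
Each point $y$ lies in only finitely many $V_j$ of a given class $k$. Indeed, if $y\notin S_k$, then $y\notin U_{k,j}$ for large $j$. If $y\in S_k$, then $y$ is a corner and $y\notin D_j$ for large $j$.

Let $\eta_j:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[x_j-t_j,x_j+t_j]$ and zero outside $T_j=(x_j-2t_j,x_j+2t_j)$. Put
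$$\beta_j=\kappa_j\eta_j\prod_{l}(1-\eta_l),\qquad b_j(y)=\int_{x_j}^y\beta_j(t)\,dt,$$
where the product runs over the indices $l>j$ of the same class as $j$. By telescoping, the $\beta_j$ of class $k$ have sum at most $2^{-k}$. Thus $\sum_j\beta_j\le2$. Since $|b_j|\le2t_j$, the map $B$ takes values in $\ell_1$ and is 2-Lipschitzian.

We show that every $y$ is a Lebesgue point of the $\ell_1$-valued function $(\beta_j)$. By uniform convergence, it suffices to treat one class. Take $j_0$ so large that $y\notin V_j$ for the indices $j>j_0$ of this class. If such a $T_j$ meets $[y-t,y+t]$, then $t\ge2^{j+1}t_j$. These intervals therefore have total length at most $2^{1-j_0}t$.

On the rest of $[y-t,y+t]$, which contains $y$, our bounded function agrees with the continuous function obtained by discarding all indices above $j_0$. Since $j_0$ may be arbitrarily large, $y$ is a Lebesgue point. Hence $B'(y)=(\beta_j(y))$ for all $y$. In particular $b_j'(x_j)=\kappa_j$, and $b_j'=0$ outside $D_j$.

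Next fix $i$ and $y$, and let $\rho=\min\{t_i,|y-x_i|\}$. If $j>i$ and $T_j$ meets the segment from $x_i$ to $y$, then $|x_j-x_i|\le2|y-x_i|$. By (3), all such $T_j$ have total length at most $\kappa_i\rho/20$. Consequently
$$|b_i(y)|\ge\kappa_i\rho/2,\qquad\sum_{j>i}|b_j(y)-b_j(x_i)|\le\kappa_i\rho/10 .$$
This proves (i) and (ii).

Finally, $F=\|B\|_1$ is directionally differentiable, and
$$F'(y;1)+F'(y;-1)=2\sum_{j:\,b_j(y)=0}|b_j'(y)|=2\kappa(y).$$
This proves (iii). ■

**Theorem 4.5 (Characterization Theorem).** *Let $Z$ be a separable Banach space. Every Lipschitzian semiregular function on $\mathbb R$ factors through $Z$ if and only if $Z^*$ is nonseparable. In that case $g$ and $p$ may be taken globally Lipschitzian.*

*Proof:* Suppose that $Z^*$ is separable. By 2.5(b), there is one countable $\alpha$ such that $K_\alpha=\emptyset$ for all balls $K$ of integer radius about $0$ and all $\epsilon=1/L$ with $L$ a positive integer. By Lemma 4.1, $f_\alpha$ does not factor through $Z$.

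Suppose that $Z^*$ is nonseparable, and write $Z=Z_0\oplus\mathbb R$. We may assume that $f$ is 1-Lipschitzian. By Lemma 4.4(iii), it suffices to factor $F=\|B\|_1$ through $Z_0$. Take the vectors $z_s$ of Lemma 4.3 in $Z_0$.

Let $s(j)$ list the signs of $x_j-x_i$, in increasing order of $i$, over those $i<j$ for which $x_j\in D_i$. Define
$$p(y)=\sum_jb_j(y)\,z_{s(j)} .$$
This is a bounded linear image of $B$, so it is Lipschitzian and differentiable.

Fix a point $x$ which is not a corner. Let $\sigma$ list the signs of $x-x_i$ over all $i$ with $x\in D_i$, extended arbitrarily if the list is finite. For $i<j$, the interval $D_j$ is either disjoint from $D_i$ or lies in $D_i$ on one side of $x_i$. Hence, if $x\in D_j$, then $s(j)$ is an initial segment of $\sigma$, and the next term is the sign of $x-x_j$. Lemma 4.3 gives $u_x$ with $\|u_x\|\le2$ and
$$\langle u_x,z_{s(j)}\rangle=\operatorname{sign}(x-x_j)\quad\text{whenever }x\in D_j .$$
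By 2.4, it remains to prove $\sum_jE_j\ge0$ for each $y$, where
$$E_j=|b_j(y)|-|b_j(x)|-\langle u_x,z_{s(j)}\rangle\,(b_j(y)-b_j(x)).$$

Assume $y>x$; the other case is symmetric. Let $R=\{i:x\in D_i,\ x<x_i<y\}$. If $x\in D_j$, then
$$E_j=|b_j(y)|-\operatorname{sign}(x-x_j)\,b_j(y)\ge0,$$
and $E_j=2|b_j(y)|$ for $j\in R$.

If $x\notin D_j$, then $E_j\ge-9|b_j(y)-b_j(x)|$, and $E_j=0$ unless $D_j$ meets $(x,y)$. When it does, let $x_i$ be the nearest point to the right of $x$ among $x_1,\dots,x_{j-1}$. Then $x\in D_i$ and $x_i\le\inf D_j<y$. Thus $i\in R$, $i<j$ and $b_j(x)=b_j(x_i)$. Lemma 4.4(ii) now yields
$$\sum_jE_j\ \ge\ \sum_{i\in R}\Big(2|b_i(y)|-9\sum_{j>i}|b_j(y)-b_j(x_i)|\Big)\ \ge\ 0 .$$
This completes the proof. ■

**Remark 4.6.** The functionals $u_x$ extend by the Hahn-Banach Theorem. Sufficiency therefore holds for every space with a separable subspace whose dual is nonseparable, that is, for every non-Asplund space.

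## Section 5. Functions of Two Variables

On the line, the obstruction came from the subgradients of $g$. In the plane there is a second obstruction, which comes from the derivatives of $p$. Corners can now fill a segment, and the derivative of $p$ along that segment has a prescribed average. Turning such a segment by an amount $\theta$ can change the slope of $f$ along it by $\theta$. We use many small turns which nearly cancel while their effects on the slope add up.

**Theorem 5.1 (Two Variables).** *Let $Z$ be a separable Banach space with the Radon-Nikodým property. There is a Lipschitzian semiregular function on $\mathbb R^2$ which does not factor through $Z$.*

We first construct the functions. Write $h_m=(1,m)$. A *state* is a pair $(a,m)$ of rational numbers in $[-2,2]$. Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and zero outside $(-2,2)$.

A *crease* has a center $c\in\mathbb R^2$, sizes $0<\delta\le\ell$, a state $(a,m)$, a sign $\sigma$, and a countable ordinal label. In the coordinates $t=x_1-c_1$, $y=x_2-c_2-mt$, its *cell*, *core* and *axis* are, respectively,
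$$\{|t|\le2\ell,\ |y|\le2\delta\},\qquad\{|t|\le\ell,\ |y|\le\delta\},\qquad\{|t|\le\ell/2,\ y=0\}.$$
We associate with it the function
$$\psi=(|y|-\sigma y)\,\chi(t/\ell)\,\chi(y/\delta).$$
This is a convex function times a nonnegative $C^1$ function, so it is semiregular. It satisfies $0\le\psi\le4\delta$, and its Lipschitz constant has an absolute bound.

If a function equals $\text{const}+at+\sigma y$ on the cell, then adding $\psi$ makes it $\text{const}+at+|y|$ on the core. On the half of the core where $y$ has sign $\sigma'$, the result is affine. There its $x_2$-derivative is $\sigma'$, and its derivative along $h_{m'}$ is
$$a'=a+\sigma'(m'-m).\tag{4}$$

Each crease with label $\beta>0$ receives children as follows. Call a triple $(\sigma',m',\beta')$ *admissible* if $\beta'<\beta$ and $(a',m')$ is a state, with $a'$ given by (4). List the admissible triples in a sequence in which each occurs infinitely often. For the $n$th triple, $n\ge1$, put $d_n=4^{-n}\delta$ and place a child at each center
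$$t\in d_n\mathbb Z\cap[-\ell/2,\ell/2],\qquad y=\sigma'd_n .$$
The child has sizes $\ell'=d_n/100$ and $\delta'=\ell'/n$, state $(a',m')$, sign $\sigma'$ and label $\beta'$.

On the child's cell, the parent's coordinates $t$ and $y$ differ from their central values by at most $d_n/50$ and $d_n/10$. The children's cells are therefore disjoint, lie inside the appropriate halves of the parent's core, and accumulate only on the parent's axis.

Start with one crease having center $0$, sizes $\ell=\delta=1$, state $(0,0)$, sign $+1$ and label $\alpha$. Let $\Phi_\alpha$ be $x_2$ plus the functions $\psi$ of this crease and all its descendants. Labels decrease along nested cells, so the sum is finite at each point.

**Lemma 5.2.** *The function $\Phi_\alpha$ is Lipschitzian and semiregular. On the axis of a crease with state $(a,m)$ we have $\Phi_\alpha'(x;\pm h_m)=\pm a$.*

*Proof:* Add the functions $\psi$ one at a time, parents before children. Each step replaces the affine function $\text{const}+at+\sigma y$ on a convex cell by a function with the same boundary values and with Lipschitz constant at most an absolute constant $L_0\ge1$. All partial sums, and hence $\Phi_\alpha$, are $L_0$-Lipschitzian.

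For a given crease, let $\Psi$ be the sum of its function $\psi$ and those of its descendants. Widths shrink by a factor of at least $400$ in each generation, so $0\le\Psi\le5\delta$. For a child in row $n$ this bound is $d_n/(20n)$. Thus the sum of the children's functions $\Psi$ is $o(|y|)$, and has derivative zero on the parent's axis. Off the axis it is locally finite.

Induction on the label now shows that every $\Psi$ is semiregular. Near a point of an axis we have $\Phi_\alpha=\text{const}+at+|y|+o(|y|)$, which gives the last assertion. ■

Suppose now that $\Phi_\alpha=g\circ p$ is a factorization. For $x$ on an axis with state $(a,m)$, put $v(x)=p'(x)h_m$. By 2.2 and Lemma 5.2,
$$\langle u,v(x)\rangle=a\quad\text{for all }u\in G(x).\tag{5}$$

**Lemma 5.3.** *Let $x$ lie on the axis of a crease, let $(\sigma',m',\beta')$ be admissible for it, and let $U$ be a neighborhood of $x$. Then $p'(x)h_{m'}$ lies in the closed convex hull of the vectors $v(x')$, where $x'\in U$ lies on an axis with state $(a',m')$ and label $\beta'$.*

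*Proof:* For infinitely many $n$, row $n$ contains a child of this type whose axis $[x_n^-,x_n^+]$ lies within distance $O(d_n)$ of $x$. Here $x_n^+-x_n^-=(d_n/100)h_{m'}$. By F-differentiability at $x$,
$$\frac{p(x_n^+)-p(x_n^-)}{d_n/100}\longrightarrow p'(x)h_{m'} .$$
By the mean-value theorem, each quotient lies in the closed convex hull of the values of $v$ on that axis. ■

*Proof of Theorem 5.1:* Consider a factorization of $\Phi_\alpha$ through $Z$. Choose positive integers $L$ and $M$ such that, for $x$ in the first cell, $\|p'(x)h_m\|\le L$ whenever $|m|\le2$, and $\|u\|\le M$ whenever $u\in G(x)$. Form the sets $K_\gamma$ of 2.5 from the ball of radius $L$ about $0$ in $Z$, with $\epsilon=1/(2M)$.

We claim that $v(x)\in K_\gamma$ whenever $x$ lies on an axis with $|a|\le1$, $|m|<1$ and label at least $\omega\cdot\gamma$. The case $\gamma=0$ and the limit case are immediate. Assume the claim for $\gamma$, and let the label be at least $\omega\cdot\gamma+\omega$. Then $v(x)\in K_\gamma$.

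By (5) and upper semicontinuity, $x$ has an open neighborhood $U$ such that
$$|\langle u,v(x)\rangle-a|<1/2\quad\text{for all }x'\in U,\ u\in G(x').\tag{6}$$
Choose $\iota\in\{-1,1\}$ with $|a+\iota|\le1$, and fix a positive integer $N$. Put $C_{0,m}=\{v(x)\}$. For $1\le k\le N$, let $C_{k,\mu}$ be the closed convex hull of the vectors $v(x')$, where $x'\in U$ lies on an axis with state $(a+\iota k/N,\mu)$ and label $\omega\cdot\gamma+(N-k)$.

We consider only those $\mu$ reached from $m$ by $k$ steps of size $\pm1/N$. They satisfy $|\mu|<2$. The vector $h_\mu$ is the midpoint of $h_{\mu+1/N}$ and $h_{\mu-1/N}$. For either direction, the sign $\sigma'$ in (4) can be chosen so that the first coordinate of the state changes by $\iota/N$. Lemma 5.3 therefore shows that all these sets are nonempty and that, for $k<N$,
$$C_{k,\mu}\subset\operatorname{cl}\big(\tfrac12C_{k+1,\mu+1/N}+\tfrac12C_{k+1,\mu-1/N}\big).$$
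Let $S_N$ be a sum of $N$ independent fair signs. Iterating, we get
$$v(x)\in\operatorname{cl}\sum_\mu\operatorname{Prob}(m+S_N/N=\mu)\,C_{N,\mu}.\tag{7}$$

Let $x'$ be one of the points defining $C_{N,\mu}$, and let $u\in G(x')$. By (5) and (6), $|\langle u,v(x')-v(x)\rangle|>1/2$. Hence $\|v(x')-v(x)\|\ge\epsilon$. If $|\mu|<1$, the induction hypothesis also gives $v(x')\in K_\gamma$, so
$$C_{N,\mu}\subset C:=\operatorname{cl\,conv}\{z\in K_\gamma:\|z-v(x)\|\ge\epsilon\}.$$
The terms of (7) with $|\mu|\ge1$ have total weight tending to zero as $N\to\infty$, and all the sets lie in $K_0$. Thus $v(x)\in C$. Every slice of $K_\gamma$ containing $v(x)$ consequently has diameter at least $\epsilon$. So $v(x)\in K_{\gamma+1}$, and the claim is proved.

By 2.5(a), there is one countable $\gamma$ such that $K_\gamma=\emptyset$ for all positive integers $L$ and $M$. Applied to the first crease, the claim shows that $\Phi_{\omega\cdot\gamma}$ does not factor through $Z$. ■

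**Corollary 5.4.** *Every Lipschitzian semiregular function on $\mathbb R^n$ factors through $\ell_1$ if and only if $n=1$.*

*Proof:* The space $\ell_1$ has a nonseparable dual and has the Radon-Nikodým property [4]. Apply Theorems 4.5 and 5.1. For $n>2$, add variables on which the function does not depend. ■

**Remark 5.5.** For two or more variables we have obtained necessary conditions only: a separable space which serves for all Lipschitzian semiregular functions must have a nonseparable dual and must fail the Radon-Nikodým property. We have not decided whether $L^1[0,1]$ serves.

## Section 6. Applications in Stochastic Programming

Let $(\Xi,\mathcal A,P)$ be a probability space, and consider
$$F(x)=\int_\Xi F_\xi(x)\,P(d\xi),\qquad x\in[-1,1].$$
As in Section 5 of [1], assume that

- (i) $\xi\mapsto F_\xi(x)$ is integrable for each $x$;
- (ii) $F_\xi$ is $\lambda(\xi)$-Lipschitzian on $[-1,1]$, with $\lambda$ integrable.

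Suppose that $F_\xi$ is the optimal value of a linear recourse problem which is finite for every right hand side, and that $x$ enters through a differentiable, locally Lipschitzian right hand side. Then $F_\xi$ factors through a finite dimensional space. The dimension may depend on $\xi$ without bound, so Theorem 3.2 does not apply to $F$. Nevertheless, such expectations stay far from $f_\omega$.

**Theorem 6.1.** *Assume (i) and (ii), and suppose that each $F_\xi$ factors through a superreflexive space, which may depend on $\xi$. Then $f_\omega-F$ has Lipschitz constant at least $1$ on $[-1,1]$. The bound is attained by $F=0$.*

*Proof:* For a Lipschitzian, directionally differentiable function $H$ on $[-1,1]$, put $H_j(t)=H(c_j+s_jt)/s_j$. Define $\Lambda_0(H)=0$ and
$$\Lambda_{r+1}(H)=\frac{H'(0;1)+H'(0;-1)}2+\limsup_{j\to\infty}\frac{\Lambda_r(H_j)+\Lambda_r(H_{-j})}2 .$$
By induction, $\Lambda_r$ is subadditive, ignores additive constants, and satisfies $|\Lambda_r(H)|\le r\operatorname{Lip}(H)$. By (1), $\Lambda_r(f_\alpha)=r$ for $r\le\alpha\le\omega$. Induction with dominated convergence and Fatou's Lemma also shows that $\xi\mapsto\Lambda_r(F_\xi)$ is measurable and
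$$\Lambda_r(F)\le\int_\Xi\Lambda_r(F_\xi)\,P(d\xi).\tag{8}$$

Let $H=g\circ p$ factor through a superreflexive space, normed so that the dual norm is uniformly convex. Let $L$ and $M$ bound $p'$ and $G$ on $[-1,1]$. The squared dual norm is uniformly convex on bounded sets. Hence, given $\epsilon>0$, there is $C>0$ such that for $\|u\|,\|v\|\le M$,
$$\frac L2\|u-v\|\le\epsilon+C\Big(\frac{\|u\|^2+\|v\|^2}2-\Big\|\frac{u+v}2\Big\|^2\Big).\tag{9}$$

We claim that, for every factorization through this space with these bounds, some $u\in G(0)$ satisfies
$$\Lambda_r(H)\le r\epsilon+C(M^2-\|u\|^2).$$
This is trivial for $r=0$. Assume it for $r$. The function $H_j$ is the composition of $g(s_j\,\cdot)/s_j$ with $p(c_j+s_j\,\cdot)/s_j$, and these have the same bounds. So the claim holds for $H_j$ with some $u_j\in G(c_j)$.

Pass to a subsequence attaining the upper limit in $\Lambda_{r+1}(H)$, and take a weak\* cluster point $(u^+,u^-)$ of $(u_j,u_{-j})$. By 2.3 and lower semicontinuity of the norm,
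$$\Lambda_{r+1}(H)\le\frac L2\|u^+-u^-\|+r\epsilon+C\Big(M^2-\frac{\|u^+\|^2+\|u^-\|^2}2\Big).$$
Inequality (9) now proves the claim for $r+1$, with $u=(u^+ + u^-)/2$.

Since $\epsilon$ was arbitrary, $\limsup_r\Lambda_r(F_\xi)/r\le0$ for each $\xi$. These quotients are bounded by $\lambda(\xi)$, so (8) and Fatou's Lemma give $\limsup_r\Lambda_r(F)/r\le0$. Finally,
$$r=\Lambda_r(f_\omega)\le\Lambda_r(F)+r\operatorname{Lip}(f_\omega-F).$$
Divide by $r$ and let $r\to\infty$. ■

The conclusion fails completely if (ii) is relaxed to a Lipschitz condition in the mean. Simple recourse with countably many scenarios then produces every Lipschitzian semiregular function of one variable.

**Proposition 6.2.** *Every 1-Lipschitzian semiregular function on $\mathbb R$ can be written as*
$$f(x)=d(x)+\int_\Xi|a_\xi(x)|\,P(d\xi),$$
*where $\Xi$ is countable, $d$ and each $a_\xi$ are differentiable and Lipschitzian, and*
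$$\int_\Xi|a_\xi(x)-a_\xi(y)|\,P(d\xi)\le2|x-y| .$$

*Proof:* Use Lemma 4.4, putting $b_j=0$ for unused indices. Take $\Xi=\{1,2,\dots\}$, $P(\{j\})=2^{-j}$, $a_j=2^jb_j$ and $d=f-\|B\|_1$. ■
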